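# Removing first-order separability from block coordinate descent in bi-level MDO by sharing directions

Claude

*Autonomous unpublished manuscript*

## Abstract

David, Gallard and Rondepierre solve the lower level of a bi-level multidisciplinary design optimization architecture by block coordinate descent (BCD-MDF). They state local linear convergence under five assumptions: first-order separability, unique block minimizers, linearly independent active gradients, strict complementarity and second-order sufficiency. We show that the statement fails if separability holds only at the solution.

We then modify the algorithm. Each block receives a proximal term of arbitrary positive weight and some directions shared with the other blocks. Assume $C^2$ data, feasible starting points and an error bound for the constraints. The modified algorithm then converges to a local minimizer at a locally uniform linear rate if and only if quadratic growth holds there. None of the five assumptions is needed.

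In general, each block needs at most one additional variable per nearly active constraint. If the active gradients are independent and the blocks are tilted using the constraint Jacobian, a single additional variable suffices, whatever the number of constraints. For analytic data satisfying the error bound around every feasible point, the iterates converge to a KKT point from any feasible start.

**Keywords:** Multidisciplinary optimization (MDO), bi-level optimization, block coordinate descent (BCD), coupled constraints, quadratic growth

## 1 Introduction

Multidisciplinary design optimization (**MDO**) deals with systems described by several coupled models. A bi-level architecture leaves the shared design variables $x_0$ to a system optimizer. For each value of $x_0$, omitted from the notation, it solves a lower-level problem in the local variables $x=(x_1,\dots,x_p)$:

$$\min_{x\in\mathcal X_1\times\dots\times\mathcal X_p} f(x,\Psi(x))\quad\text{s.t.}\quad g_i(x_i,\Psi(x))\le 0,\quad i=1,\dots,p. \tag{$\mathcal P_{low}$}$$

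The sets $\mathcal X_i$ are boxes, and $\Psi$ returns the coupling variables at equilibrium.

In the BCD-MDF algorithm of David, Gallard and Rondepierre [7], the blocks are optimized in turn, each under its own constraints $g_i$. Their main result [7, Proposition 3.3] states local linear convergence. It assumes linear independence of the active gradients (**LICQ**), strict complementarity, a second-order sufficient condition (**SOSC**), unique block minimizers (**UBM**) and first-order separability (**FOS**). FOS requires the constraints of each block to be insensitive, at first order, to all the other blocks. The authors ask whether it can be relaxed.

Earlier work follows three lines. When the feasible set is a Cartesian product, BCD is well understood [3, 4, 10].

For coupled constraints, one can exchange multipliers. Sensitivity-based distributed programming converges locally under a contraction condition on the coupling [14]. Its successor [15] removes that condition, but keeps LICQ, strict complementarity and a second-order condition, and needs a small step size. Harwood's local analysis of ADMM [12] uses LICQ, SOSC and a large penalty. Without decomposition, the augmented Lagrangian method converges locally under SOSC alone [8], and an SQP method converges linearly under quadratic growth and the Mangasarian–Fromovitz qualification (**MFCQ**) [2].

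One can instead keep the iterates feasible by enlarging the blocks. Tseng and Yun [18] use varying working sets for linear constraints. Yuan, Yuan and Sun [19] use random working sets for a nonlinear equality constraint and obtain a linear rate under a Luo–Tseng error bound. Gutman and Ho-Nguyen [11] use tangent subspaces of a manifold. Closest in spirit to our method is parallel variable distribution [9], extended by Solodov [17] to inseparable convex constraints. We borrow from it the idea of letting a block move the others along a few directions.

The main contribution of this paper is a convergence theorem for a feasible method that solves $p$ subproblems per sweep, under nonlinear, nonconvex and arbitrarily strongly coupled constraints. An error bound on the constraints and quadratic growth replace the five assumptions of [7]. The method exchanges no multipliers and has no penalty or step size threshold. The theorem also covers minimizers at which no multiplier satisfies SOSC, where the results of [7, 8, 12, 14, 15] do not apply.

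Section 2 sets the framework and gives a counterexample to [7, Proposition 3.3]. Section 3 presents the algorithm and its analysis, and recovers a corrected form of that proposition. Section 4 examines how many shared directions are needed and treats a degenerate example.

## 2 From the bi-level architecture to the separability assumption

### 2.1 Multidisciplinary optimization framework

Let $F(x)=f(x,\Psi(x))$. Let $G_1,\dots,G_{n_c}$ list the components of the functions $g_i(x_i,\Psi(x))$ together with the bound constraints. We assume that $F$ and the $G_j$ are $C^2$ on $\mathbb R^n$, and that the compact set $\Omega=\{x: G(x)\le0\}$ is nonempty.

We write $\mathbb R^n=V_1\oplus\dots\oplus V_p$ for the block decomposition, $|\cdot|$ for the Euclidean norm and $\Pi_U$ for the orthogonal projector onto a subspace $U$. The Lagrangian is $\mathcal L(x,\lambda)=F(x)+\lambda\cdot G(x)$. Its derivatives are taken in $x$, and $\nabla G(x)\lambda=\sum_j\lambda_j\nabla G_j(x)$. For $x\in\Omega$, set

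$$\mathcal M(x)=\{\lambda\ge0:\ \lambda_jG_j(x)=0\ \forall j\},\qquad N(x)=\nabla G(x)\mathcal M(x),\qquad s(x)=\operatorname{dist}(-\nabla F(x),N(x)).$$

Thus $s(x)=0$ exactly at Karush–Kuhn–Tucker (KKT) points.

The algorithm runs in a closed ball $B$. It is a small ball around a minimizer for local results, and a ball containing $\Omega$ for global ones. Our standing assumption is the error bound

$$\operatorname{dist}(z,\Omega)\le\kappa\max_j G_j(z)_+\qquad\text{for all } z\in B. \tag{EB}$$

It holds on small balls around a point satisfying MFCQ, hence under LICQ [16]. It also holds for affine constraints, by Hoffman's lemma [13]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. If (EB) holds around each point of $\Omega$, compactness gives it on every ball.

**Definition 2.1.** Let $\bar x\in\Omega$. *Quadratic growth* holds at $\bar x$ with modulus $\mu>0$ if

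$$F(x)\ge F(\bar x)+\tfrac\mu2|x-\bar x|^2\qquad\text{for }x\in\Omega\text{ near }\bar x. \tag{QG}$$

The *Łojasiewicz inequality* holds at $\bar x$ with exponent $\alpha\in[\frac12,1)$ if, for some $c>0$,

$$(F(x)-F(\bar x))_+^\alpha\le c\,s(x)\qquad\text{for }x\in\Omega\text{ near }\bar x. \tag{Ł}$$

If $F$ and $G$ are analytic, (Ł) holds at every point of $\Omega$ for some $\alpha$. Indeed, by [5, Theorem 3.1], a subanalytic function that is continuous on its closed domain satisfies this inequality with $s(x)$ replaced by the least norm of a limiting subgradient. For $F$ plus the indicator of $\Omega$, that norm is at most $s(x)$.

### 2.2 Separability at the solution is not sufficient

Equation (11) of [7] defines FOS by the vanishing, at the solution $x^*$, of the derivative of $g_k(x_k,\Psi(x))$ with respect to $x_i$, for all $i\ne k$.

**Proposition 2.1.** There is a convex two-block problem satisfying LICQ, strict complementarity, SOSC, UBM and FOS at its unique solution $x^*$, for which BCD-MDF fails to converge from feasible points arbitrarily close to $x^*$.

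*Proof.* Take $x_i=(u_i,v_i)\in[-1,1]\times[-10,10]$, couplings $y=\Psi(x)=(u_1,u_2)$, and

$$f=v_1+v_1^2+v_2+v_2^2,\qquad g_1=(u_1-2y_2)^2-v_1,\qquad g_2=(u_2+2y_1)^2-v_2 .$$

The unique solution is $x^*=0$. The active gradients are independent and $\lambda^*=(1,1)$. Moreover $\mathcal L(x,\lambda^*)=5u_1^2+5u_2^2+v_1^2+v_2^2$, and $\partial g_k/\partial y=0$ at $x^*$.

Each block problem is convex and has a unique solution. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, these solutions satisfy $u_1=\operatorname{clip}(2u_2)$ and $u_2=\operatorname{clip}(-2u_1)$. One sweep therefore maps $u_2$ to $\operatorname{clip}(-4u_2)$. Any nonzero $u_2$ eventually alternates between $1$ and $-1$. ∎

The difficulty lies in equation (32) of [7], which differentiates an identity known only at $x^*$. Section 3.3 shows that linear convergence does hold if FOS is assumed on a neighborhood.

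## 3 Lower level problem

### 3.1 Block coordinate descent with shared directions

Fix $\delta>0$ and $\gamma\ge1$. Let $I(x)=\{j:G_j(x)\ge-\delta\}$ be the set of nearly active constraints. At the start of each sweep, the spaces $V_i$ are replaced by spaces $U_i$ according to one of two rules.

**Definition 3.1 (Rule S, shared subspace).** Let $W\subset\mathbb R^n$ be a subspace. Constraint $j$ is *private* to block $i$, written $j\in P_i$, if $\nabla G_j(z)\in V_i\cap W^\perp$ for all $z\in B$. A constraint constant on $B$ is assigned to any one block. The remaining constraints are *common* and form the set $C$. We call $W$ *admissible* at $x$ if

$$|a|\le\gamma|\Pi_Wa|\qquad\text{for all }a\in\operatorname{span}\{\nabla G_j(x):j\in C\cap I(x)\}. \tag{1}$$

Rule S sets $U_i=V_i+W$ for an admissible $W$.

**Definition 3.2 (Rule T, tilted blocks).** Let $J$ be obtained from the $n\times n$ identity by replacing $|I(x)|$ rows with the gradients $\nabla G_j(x)^\top$, $j\in I(x)$, so that $J$ is invertible and $\|J^{-1}\|\le\gamma$. Let $\chi$ be the indicator vector of the replaced rows. Rule T sets

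$$U_i=J^{-1}V_i+\mathbb Rw,\qquad w=-J^{-1}\chi .$$

Under Rule T, $\dim U_i\le\dim V_i+1$. The tilt uses the basic variables of the reduced gradient method [1], and $w$ is an inward direction as in feasible direction methods [20]. If FOS holds at $x$ and each gradient replaces a row of its own block, then $J^{-1}V_i=V_i$.

**Proposition 3.1.**

- (a) If every constraint in $I(x)$ depends on a single block on $B$, then $W=\{0\}$ is admissible at $x$.
- (b) The space $W=\operatorname{span}\{\nabla G_j(x):j\in I(x)\}$ is always admissible at $x$, with $\gamma=1$.
- (c) Let LICQ hold at $x^*$, with $m$ active constraints other than bounds. For $\delta$ small and $\gamma$ large, Rule T is available near $x^*$, and a fixed $W$ spanned by $m$ coordinate axes is admissible near $x^*$.

*Proof.* Items (a) and (b) are immediate. In (c), take $\delta$ below the slack of every inactive constraint. Then, near $x^*$, $I(x)$ is the active set of $x^*$.

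Choose columns of the active Jacobian that form an invertible square matrix. Replacing the rows of the identity that have these indices gives an invertible $J$.

The chosen columns include the variable of each active bound. Deleting these variables and bounds leaves an invertible $m\times m$ matrix. Let $W$ be spanned by the axes indexing its columns. The active bounds are then private, and the projections onto $W$ of the other active gradients are independent. Continuity gives a uniform $\gamma$ for both rules. ∎

> **Algorithm 1: BCD-MDF with shared directions**
>
> **Data:** $x^0\in\Omega\cap B$, $\sigma>0$, $b\ge2\sigma$.
>
> **For** $k=0,1,\dots$
>
> 1. Choose $U_1,\dots,U_p$ by Rule S or Rule T at $x^k$, and set $y^0=x^k$.
> 2. For $i=1,\dots,p$, let $y^i$ solve
> $$\min\{F(y)+\sigma|y-y^{i-1}|^2:\ y\in\Omega\cap B\cap(y^{i-1}+U_i)\}. \tag{2}$$
> Alternatively, accept any feasible point $y^i$ of (2) such that, for some $\lambda^i\in\mathcal M(y^i)$,
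> $$F(y^i)+\sigma|y^i-y^{i-1}|^2\le F(y^{i-1}), \tag{3}$$
> $$|\Pi_{U_i}\nabla\mathcal L(y^i,\lambda^i)|\le b\,|y^i-y^{i-1}|. \tag{4}$$
> 3. Set $x^{k+1}=y^p$.

The proximal term is used as in [10]. Tests (3) and (4) are modeled on [3] and allow local, inexact block solvers. The order of the blocks may change from one sweep to the next.

Solutions of (2) also satisfy (3). Setting $S_k^2=\sum_i|y^i-y^{i-1}|^2$, we therefore have

$$F(x^k)-F(x^{k+1})\ge\sigma S_k^2,\qquad |y^i-x^k|\le\sqrt p\,S_k. \tag{5}$$

### 3.2 Convergence analysis

#### 3.2.1 Main result

**Theorem 3.1.** Assume (EB), and fix $\delta,\gamma,\sigma,b$. In (i) and (ii), let $x^*\in\operatorname{int}B$ minimize $F$ on $\Omega\cap B$, and set $e_k=F(x^k)-F(x^*)$.

**(i)** Suppose (Ł) holds at $x^*$. Given a neighborhood of $x^*$, every run of Algorithm 1 started close enough to $x^*$ stays in that neighborhood, satisfies $\sum_kS_k<\infty$, and converges to a minimizer $x^\infty$ of $F$ on $\Omega\cap B$.

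If $\alpha=\frac12$, there is $\theta<1$, independent of the run, such that

$$e_{k+1}\le\theta e_k\qquad\text{for all }k. \tag{6}$$

In that case $x^k\to x^\infty$ R-linearly. The distance from the multipliers $\tilde\lambda^k$ of Proposition 3.2 to the set of KKT multipliers of $x^\infty$ also tends to zero R-linearly.

**(ii)** If (QG) holds at $x^*$, then (i) applies with $\alpha=\frac12$ and $x^\infty=x^*$. Conversely, suppose that for some $\theta<1$, every feasible point near $x^*$ starts a run that converges to $x^*$ and satisfies (6). Then (QG) holds at $x^*$.

**(iii)** Suppose $\Omega\subset\operatorname{int}B$. For every run, from any $x^0\in\Omega$, all cluster points are KKT points. If $F$ and $G$ are analytic, the whole sequence converges.

The obstacle is that each block produces its own multiplier, at its own point, with its own active set. We first bound these multipliers, and then assemble them into a single multiplier for $(\mathcal P_{low})$.

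Below, $K$ bounds the first and second derivatives of $F$ and of each $G_j$ within distance one of $B$.

#### 3.2.2 Multipliers and growth

A vector $v$ is a *regular normal* to $\Omega$ at $y$ if $v\cdot(z-y)\le o(|z-y|)$ for $z\in\Omega$. Every element of $N(y)$ is one. The following converse is standard.

**Lemma 3.1.** If $v$ is a regular normal at $y\in\Omega\cap\operatorname{int}B$, then $v=\nabla G(y)\lambda$ for some $\lambda\in\mathcal M(y)$ with $|\lambda|_1\le\kappa|v|$.

*Proof.* Fix $d$, and let $z_t$ be a projection of $y+td$ onto $\Omega$ for small $t>0$. Then $|z_t-y|\le2t|d|$, and (EB) gives

$$t\,v\cdot d=v\cdot(z_t-y)+v\cdot(y+td-z_t)\le o(t)+\kappa|v|\max_jG_j(y+td)_+ .$$

Divide by $t$ and let $t\to0$. Then $v\cdot d$ is at most the value at $d$ of the support function of

$$\kappa|v|\operatorname{conv}\big(\{0\}\cup\{\nabla G_j(y):G_j(y)=0\}\big).$$

Since $d$ is arbitrary, $v$ belongs to this set. ∎

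An error bound need not survive restriction to a subspace. Condition (1) nevertheless gives the block problems bounded multipliers. Fix $\ell_0>0$ with $K\ell_0\le\delta$ and $4\kappa(1+\gamma)K\ell_0\le1$.

**Lemma 3.2.** Let $W$ be admissible at $x\in\Omega\cap B$, and let $U=V_i+W$. Let $y\in\Omega\cap\operatorname{int}B$ with $|y-x|<\ell_0$.

- (a) For every $v\in N(y)$ there is $\lambda\in\mathcal M(y)$, supported in $(C\cup P_i)\cap I(x)$, such that
$$\Pi_U\nabla G(y)\lambda=\Pi_Uv,\qquad|\lambda|_1\le2\kappa(1+2\gamma)|\Pi_Uv|.$$
- (b) If $y$ locally minimizes a $C^1$ function $\varphi$ on $\Omega\cap(y+U)$, then $\Pi_U(\nabla\varphi(y)+\nabla G(y)\lambda)=0$ for some $\lambda\in\mathcal M(y)$.

*Proof.* (a) Constraints active at $y$ belong to $I(x)$, because $K\ell_0\le\delta$. Among the $\lambda\in\mathcal M(y)$ with the required projection, choose one minimizing $|\lambda|_1$. It vanishes on $P_l$ for $l\ne i$, since those gradients are orthogonal to $U$.

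Write $v'=\nabla G(y)\lambda=a+\pi$, where $a$ collects the terms in $C$ and $\pi\in V_i\cap W^\perp$ those in $P_i$. Minimality and Lemma 3.1 give $|\lambda|_1\le\kappa|v'|$.

The vector $a$ lies within $\eta=K\ell_0|\lambda|_1$ of the span in (1), and $\Pi_Wa=\Pi_Wv'$. Hence

$$|a|\le\gamma|\Pi_Uv|+(1+\gamma)\eta .$$

Also $\pi=\Pi_{V_i}(v'-a)$, so $|\pi|\le|\Pi_Uv|+|a|$. Consequently

$$|\lambda|_1\le\kappa(1+2\gamma)|\Pi_Uv|+2\kappa(1+\gamma)K\ell_0|\lambda|_1 .$$

The last term is at most $|\lambda|_1/2$, which proves (a).

(b) Let $z_t$ minimize $\varphi(z)+|z-y|^2+t\operatorname{dist}(z,\Omega)^2$ over a small closed ball of $y+U$ centered at $y$. As $t\to\infty$, each cluster point $z$ is feasible and satisfies $\varphi(z)+|z-y|^2\le\varphi(y)$. Thus $z_t\to y$.

Let $y_t$ be a projection of $z_t$ onto $\Omega$, so that $y_t\to y$. The point $z_t$ remains a minimizer when $\operatorname{dist}(z,\Omega)$ is replaced by $|z-y_t|$. For large $t$, therefore,

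$$\Pi_U\big(\nabla\varphi(z_t)+2(z_t-y)+v_t\big)=0,\qquad v_t=2t(z_t-y_t).$$

The vector $v_t$ is a regular normal at $y_t$, and $\Pi_Uv_t$ is bounded. By Lemma 3.1 and (a), $\Pi_Uv_t=\Pi_U\nabla G(y_t)\lambda^t$ with $\lambda^t\in\mathcal M(y_t)$ bounded. Any cluster point of $\lambda^t$ has the required property. ∎

The next lemma is a form of the known link between quadratic growth and subregularity of the subdifferential [6]; see also [2]. We include a direct proof.

**Lemma 3.3.** Let (QG) hold at $x^*\in\operatorname{int}B$ with modulus $\mu$, and let $0<\mu'<\mu$. Then

$$s(x)^2\ge2\mu'\,(F(x)-F(x^*))\qquad\text{for }x\in\Omega\text{ near }x^*.$$

*Proof.* Let $x\to x^*$ in $\Omega\setminus\{x^*\}$. Put $d=x-x^*$ and $e=F(x)-F(x^*)$, so that $|d|^2\le2e/\mu$. Let $h$ range over $F-F(x^*)$ and the constraints active at $x^*$. Then

$$\nabla h(x^*)\cdot d=h(x)+O(|d|^2)\le O(e).$$

By Hoffman's lemma, $d=z+r$ with $|r|=O(e)$ and $\nabla h(x^*)\cdot z\le0$ for every $h$. Taylor's formula gives

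$$\nabla h(x)\cdot d=2h(x)-\nabla h(x^*)\cdot d+o(e),\qquad\nabla h(x)\cdot r=\nabla h(x^*)\cdot r+o(e).$$

Adding these yields $\nabla h(x)\cdot(d+r)\ge2h(x)-o(e)$.

The projection of $-\nabla F(x)$ onto the cone $N(x)$ has norm at most $K$. By Lemma 3.1, $s(x)=|\nabla\mathcal L(x,\lambda)|$ for some $\lambda\in\mathcal M(x)$ with $|\lambda|_1\le\kappa K$. The constraints in its support vanish at $x$, and hence are active at $x^*$. Therefore

$$s(x)\,|d+r|\ge2e-o(e).$$

Since $|d+r|\le(1+o(1))\sqrt{2e/\mu}$, the claim follows. ∎

#### 3.2.3 Assembling the block multipliers

**Proposition 3.2.** There are $\ell,M>0$, depending only on the problem and on $B,\kappa,\delta,\gamma,b$, with the following property. If sweep $k$ lies in $\operatorname{int}B$ and $S_k\le\ell$, there exist $\tilde x^k\in\Omega$ and $\tilde\lambda^k\in\mathcal M(\tilde x^k)$ such that $|\tilde\lambda^k|_1\le M$ and

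$$|\tilde x^k-x^{k+1}|\le MS_k,\qquad|\nabla\mathcal L(\tilde x^k,\tilde\lambda^k)|\le MS_k,\qquad F(x^{k+1})\le F(\tilde x^k)+MS_k^2. \tag{7}$$

In both proofs we write $x=x^k$ and $S=S_k$, and drop the index $k$ on $\tilde x$ and $\tilde\lambda$.

*Proof for Rule S.* Take $\sqrt p\,\ell<\ell_0$.

*1st step: bounded multipliers.* By Lemma 3.2(b), solutions of (2) satisfy (4), so (4) holds for every block. By Lemma 3.2(a), we may assume that $\lambda^i$ is supported in $(C\cup P_i)\cap I(x)$ and that

$$|\lambda^i|_1\le\Lambda:=2\kappa(1+2\gamma)(K+b\ell).$$

Let $L$ be a Lipschitz constant of $\nabla\mathcal L(\cdot,\lambda)$ on $B$, valid whenever $|\lambda|_1\le p\Lambda$.

*2nd step: the blocks agree on the common constraints.* Split

$$r_i:=\nabla\mathcal L(x,\lambda^i)=\nabla F(x)+a_i+\pi_i,$$

where $a_i$ collects the terms in $C$ and $\pi_i\in V_i\cap W^\perp$ those in $P_i$. By (4) and (5),

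$$|\Pi_{U_i}r_i|\le\varepsilon:=(b+L\sqrt p)S .$$

Every $U_i$ contains $W$, and $\Pi_W(a_i-a_p)=\Pi_W(r_i-r_p)$. Thus (1) gives $|a_i-a_p|\le2\gamma\varepsilon$. The multipliers themselves need not be close.

*3rd step: assembly.* Set $\tilde x=x^{k+1}$. Let $\tilde\lambda$ agree with $\lambda^p$ on $C$ and with $\lambda^i$ on $P_i$. Constraints in $P_i$ are unchanged by the steps of the other blocks, so $\tilde\lambda\in\mathcal M(x^{k+1})$.

For each $i$,

$$\Pi_{V_i}\nabla\mathcal L(x,\tilde\lambda)=\Pi_{V_i}(r_i+a_p-a_i),$$

which has norm at most $(1+2\gamma)\varepsilon$. Summing the squares and moving from $x$ to $x^{k+1}$ gives

$$|\nabla\mathcal L(x^{k+1},\tilde\lambda)|\le M_0S,\qquad M_0=2(1+\gamma)\sqrt p\,(b+L\sqrt p). \tag{8}$$

This proves (7). ∎

*Proof for Rule T.* Here $P_i$ denotes the constraints of $I(x)$ whose gradient replaces a row of block $i$. By construction,

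$$\nabla G_j(x)\cdot w=-1\quad(j\in I(x)),\qquad\nabla G_j(x)\perp J^{-1}V_i\quad(j\in I(x)\setminus P_i). \tag{9}$$

The norms of $J$, $J^{-1}$ and $w$ are uniformly bounded. All constants in $O(\cdot)$ below depend only on the data listed in the statement.

*1st step: stationarity.* For small $\ell$, the constraints outside $I(x)$ stay inactive, and $\nabla G_j(y^i)\cdot w\le-\frac12$ for $j\in I(x)$. The block problems thus satisfy MFCQ at $y^i$, so solutions of (2) satisfy (4). Testing (4) against $w$ gives $|\lambda^i|_1=O(1)$. Hence

$$|\Pi_{U_i}\nabla\mathcal L(x,\lambda^i)|=O(S). \tag{10}$$

Let $\hat\lambda$ agree with $\lambda^i$ on $P_i$ and vanish outside $I(x)$. By (9), for $u\in J^{-1}V_i$,

$$\nabla\mathcal L(x,\hat\lambda)\cdot u=\nabla\mathcal L(x,\lambda^i)\cdot u=O(S)|u|.$$

Every block of $J^{-\top}\nabla\mathcal L(x,\hat\lambda)$ is therefore $O(S)$, and

$$|\nabla\mathcal L(x,\hat\lambda)|=O(S). \tag{11}$$

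*2nd step: complementarity.* Later blocks may open a slack in the constraints of earlier ones. We show that its cost is of second order.

Write $d_i=y^i-y^{i-1}=u_i+t_iw$ with $u_i\in J^{-1}V_i$. By (9),

$$G_j(y^{i-1})-G_j(y^i)=t_i+O(S^2)\qquad(j\in I(x)\setminus P_i). \tag{12}$$

By (10) and (11), $(\nabla\mathcal L(x,\lambda^i)-\nabla\mathcal L(x,\hat\lambda))\cdot d_i=O(S^2)$. With sums over $j\in I(x)\setminus P_i$, this gives

$$t_i\sum_j\hat\lambda_j=t_i\sum_j\lambda^i_j+O(S^2)=\sum_j\lambda^i_jG_j(y^{i-1})+O(S^2)\le O(S^2).$$

The second equality uses (12) and $\lambda^i_jG_j(y^i)=0$. The inequality uses the feasibility of $y^{i-1}$.

All the terms $t_i\hat\lambda_j$ have the same sign, so each is bounded above by $O(S^2)$. For $j\in P_l$ we have $\hat\lambda_jG_j(y^l)=0$. Multiplying (12) by $\hat\lambda_j$ and summing over $i>l$ yields

$$0\le-\hat\lambda_jG_j(x^{k+1})\le O(S^2). \tag{13}$$

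*3rd step: construction of $\tilde x$.* Let $\mathcal J=\{j:\hat\lambda_j>S\}$. Let $\tilde\lambda$ equal $\hat\lambda$ on $\mathcal J$ and zero elsewhere. Then $|\tilde\lambda-\hat\lambda|=O(S)$. By (13), $|G_j(x^{k+1})|=O(S)$ for $j\in\mathcal J$.

Let $\Phi$ be the identity map with the components corresponding to the replaced rows changed to the functions $G_j$, so that $D\Phi(x)=J$. Let $\zeta$ be $\Phi(x^{k+1})$ with the entries belonging to $\mathcal J$ set to zero.

The map $z\mapsto z-J^{-1}(\Phi(z)-\zeta)$ is $\frac12$-Lipschitz on a ball of uniform radius around $x$, and it moves $x^{k+1}$ by $O(S)$. For small $\ell$, it therefore has a fixed point $\tilde x$ with $|\tilde x-x^{k+1}|=O(S)$.

At $\tilde x$, the constraints in $\mathcal J$ vanish. The other constraints of $I(x)$ keep their values at $x^{k+1}$, and the remaining ones are inactive. Hence $\tilde x\in\Omega$ and $\tilde\lambda\in\mathcal M(\tilde x)$.

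By (11), $\nabla\mathcal L(\cdot,\tilde\lambda)=O(S)$ on the segment from $\tilde x$ to $x^{k+1}$. Together with (13), this gives

$$F(x^{k+1})-F(\tilde x)=\mathcal L(x^{k+1},\tilde\lambda)-\mathcal L(\tilde x,\tilde\lambda)-\tilde\lambda\cdot G(x^{k+1})=O(S^2).\qquad∎$$

#### 3.2.4 Proof of Theorem 3.1

*1st step: finite length.* We adapt the Łojasiewicz argument of [3]. Let (Ł) hold at $\bar x\in\Omega\cap\operatorname{int}B$, and consider a run with $e_k:=F(x^k)-F(\bar x)\ge0$ for all $k$. By (5), $S_k\le\sqrt{e_0/\sigma}$. All the $S_k$ are thus as small as we wish when $x^0$ is close to $\bar x$.

Fix a small $\rho>0$. If $|x^k-\bar x|\le\rho$, then Proposition 3.2 applies and (Ł) is valid at the point $\tilde x^k$. Hence $e_{k+1}\le(cMS_k)^{1/\alpha}+MS_k^2$. Since $1/\alpha\le2$, there is a constant $c_1$ such that

$$e_{k+1}^\alpha\le c_1S_k. \tag{14}$$

Suppose $x^0,\dots,x^\nu$ lie within $\rho$ of $\bar x$, and let $1\le k\le\nu$. If $e_k>0$, then $S_{k-1}>0$. By (5), (14) and the concavity of $t\mapsto t^{1-\alpha}$,

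$$2S_k-S_{k-1}\le\frac{S_k^2}{S_{k-1}}\le\frac{c_1(e_k-e_{k+1})}{\sigma e_k^\alpha}\le c_2\,(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}),\qquad c_2=\frac{c_1}{\sigma(1-\alpha)}.$$

If $e_k=0$, then $S_k=0$ and the inequality between the outer terms still holds. Summing,

$$\sum_{k=0}^\nu S_k\le2\sqrt{e_0/\sigma}+c_2e_0^{1-\alpha}.$$

For $x^0$ close enough to $\bar x$, independently of $\nu$, this bound and (5) put $x^{\nu+1}$ within $\rho$ of $\bar x$. By induction the run stays there and $\sum_kS_k<\infty$. So $x^k$ converges, and $e_k\to0$ by (14). Taking $\bar x=x^*$ proves the first part of (i).

*2nd step: linear rate.* If $\alpha=\frac12$, then (5) and (14) give $\sigma e_{k+1}\le c_1^2(e_k-e_{k+1})$. This is (6) with $\theta=c_1^2/(c_1^2+\sigma)$. By (5),

$$|x^k-x^\infty|\le\sqrt p\sum_{l\ge k}S_l\le\frac{\sqrt{p\,e_k/\sigma}}{1-\sqrt\theta}. \tag{15}$$

By (7), $\tilde x^k\to x^\infty$ and $\nabla\mathcal L(x^\infty,\tilde\lambda^k)\to0$, both R-linearly. For large $k$, $\tilde\lambda^k\in\mathcal M(x^\infty)$. The KKT multipliers of $x^\infty$ form a polyhedron, which is nonempty because $\tilde\lambda^k$ is bounded. Hoffman's lemma completes the proof of (i).

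*3rd step: proof of (ii).* Under (QG), Lemma 3.3 gives (Ł) with $\alpha=\frac12$, and $x^*$ is the only minimizer nearby. Conversely, (15) uses only (5), (6) and the convergence of the run. With $k=0$ and $x^\infty=x^*$, it is (QG).

*4th step: proof of (iii).* By (5) and compactness, $S_k\to0$. So (7) holds for large $k$, and passing to the limit shows that cluster points are KKT points.

For analytic data, (Ł) holds at a cluster point $\bar x$, and $F(x^k)\ge F(\bar x)$ for all $k$. The first step, applied from an iterate close enough to $\bar x$, gives convergence. ∎

**Discussion of the convergence result.** Under Rule S and (QG), the rate is explicit. For any $\mu'\in(0,\mu)$ and runs started close enough to $x^*$, Lemma 3.3, (5) and (8) give (6) with

$$\theta=\left(1+\frac{\mu'\sigma}{2(1+\gamma)^2\,p\,(b+L\sqrt p)^2}\right)^{-1}.$$

For affine constraints and the space $W$ of Proposition 3.1(b), $\gamma=1$ and $L$ is the Lipschitz constant of $\nabla F$. The constraints then enter this factor only through the growth modulus.

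For $\alpha=\frac12$, inequality (14) also controls the warm-start discrepancy studied in [7]. At a fixed $x_0$, two runs started near $x^*$ and stopped when $S_k\le\varepsilon$ return objective values that differ by at most $c_1^2\varepsilon^2$.

The result has some limitations.

- The start must be feasible. Under LICQ, an infeasible $z$ near $x^*$ can be replaced by the feasible point $z+2\max_jG_j(z)_+\,w$, with $w$ given by Rule T at $z$.
- Rule T and Proposition 3.1(b) use the Jacobian of the nearly active constraints once per sweep. It can be assembled from block derivatives, and the objective gradient plays no part in either rule.
- The fixed $W$ of Proposition 3.1(c) needs no update, but a suitable set of coordinates must be known.
- The space of Proposition 3.1(b) can be large. At a vertex it is all of $\mathbb R^n$.

### 3.3 A variant without proximal term

The original algorithm minimizes each block exactly. Under a blockwise second-order condition, such steps are a special case of Algorithm 1.

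**Proposition 3.3.** Let LICQ hold at $x^*\in\operatorname{int}B$, with multiplier $\lambda^*$, and let the inequality in (QG) hold on $\Omega\cap B$. Let a fixed $W$ be admissible at all feasible points near $x^*$, including $x^*$, and let $U_i=V_i+W$. Assume that, for each $i$,

$$u^\top\nabla^2\mathcal L(x^*,\lambda^*)u>0\quad\text{for all }u\in U_i\setminus\{0\}\text{ with }\lambda_j^*\,\nabla G_j(x^*)\cdot u=0\ \ \forall j. \tag{16}$$

Then, for feasible $x^0$ close enough to $x^*$, the steps

$$y^i\in\arg\min\{F(y):y\in\Omega\cap B\cap(y^{i-1}+U_i)\}$$

satisfy (3) and (4) for some fixed $\sigma>0$. Hence the iterates converge linearly to $x^*$, as in Theorem 3.1(ii).

*Proof.* By monotonicity and (QG), all iterates stay as close to $x^*$ as we wish. Lemma 3.2(b), with base point $x^*$, gives (4) with zero residual.

Suppose that (3) holds for no $\sigma>0$ on any neighborhood of $x^*$. Then, for some $i$, there are exact steps from $z_t\to x^*$ to $y_t\to x^*$ with $u_t=z_t-y_t\ne0$ and $F(z_t)-F(y_t)=o(|u_t|^2)$. Lemma 3.2 provides bounded block multipliers $\lambda^t\in\mathcal M(y_t)$ supported in $C\cup P_i$. Passing to a subsequence, let $\lambda^t\to\bar\lambda$ and $u_t/|u_t|\to u\in U_i$.

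Let $a$ and $\pi$ be the terms in $C$ and in $P_i$ of $\nabla G(x^*)(\bar\lambda-\lambda^*)$. Then $\Pi_{U_i}(a+\pi)=0$. Projecting onto $W$ and using (1) gives $a=0$, and then $\pi=0$. By LICQ, $\bar\lambda=\lambda^*$ on $C\cup P_i$.

The other constraints are constant along $U_i$. Taylor's formula for $\mathcal L(\cdot,\lambda^t)$ at $y_t$ therefore gives

$$F(z_t)-F(y_t)=\tfrac12u_t^\top\nabla^2\mathcal L(x^*,\lambda^*)u_t+\sum_j\lambda_j^t|G_j(z_t)|+o(|u_t|^2).$$

It follows that $u^\top\nabla^2\mathcal L(x^*,\lambda^*)u\le0$. Moreover, if $\bar\lambda_j>0$, then $G_j(y_t)=0$ for large $t$ and $G_j(z_t)=O(|u_t|^2)$, so $\nabla G_j(x^*)\cdot u=0$. The same equality is automatic for constraints private to other blocks. This contradicts (16). ∎

Suppose now that the assumptions of [7, Proposition 3.3] hold, with FOS on a neighborhood of $x^*$. For a small ball $B$, the space $W=\{0\}$ is admissible. SOSC and strict complementarity imply (QG) and (16).

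Each $x_i^*$ is a strict local minimizer of its block problem, whose feasible set is locally independent of the other blocks. For nearby parameters, that problem thus has a local minimizer near $x_i^*$. By UBM, this is the block solution computed by BCD-MDF. In particular, the first sweep from any nearby point produces a feasible point near $x^*$.

Proposition 3.3 then gives the linear convergence of the unmodified BCD-MDF algorithm, in the sense of Theorem 3.1.

## 4 Application

### 4.1 The number of shared directions

Without tilting, the space $W$ of Proposition 3.1(c) adds

$$\sum_i(\dim U_i-\dim V_i)=\sum_i\big(m-\dim(W\cap V_i)\big)=(p-1)m$$

variables in total. In the worst case, no fixed enlargement of the blocks does better.

**Proposition 4.1.** Let $p\ge2$ and $m\ge1$. Consider

$$\min_{x_i\in[-2,2]^m}\ \tfrac12|x|^2-\mathbf 1\cdot Ax\quad\text{s.t.}\quad Ax:=x_1+\dots+x_p\le0 .$$

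Its solution $x^*=0$ satisfies LICQ, strict complementarity and SOSC. Let $U_i\supset V_i$ be fixed subspaces with $\sum_i(\dim U_i-m)<(p-1)m$. Then there are feasible points $z\ne0$, arbitrarily close to $0$, that minimize $F$ on $\Omega\cap(z+U_i)$ for every $i$.

*Proof.* The map $A$ is onto, the multiplier is $\mathbf 1$ and the Hessian is the identity. This gives the first claim.

Let $T=\ker A$, which has dimension $(p-1)m$. Since $AV_i=\mathbb R^m$, we have $\dim(U_i\cap T)=\dim U_i-m$. Hence some nonzero $z\in T$ is orthogonal to every $U_i\cap T$. Scale it to any length at most one.

Let $u\in U_i$ with $z+u\in\Omega$, so that $Au\le0$. Take $v\in V_i$ with $Av=Au$. Then $|v|=|Au|$ and $u-v\in U_i\cap T$, so

$$\nabla F(z)\cdot u=z\cdot v+|Au|_1\ge(1-|z|)\,|Au|\ge0 .$$

Convexity concludes the proof. ∎

The case $U_i=V_i$ is the variant with linearized constraints of [7, Section 3.3.1], since here the constraints are affine. That variant can therefore stop at non-optimal points arbitrarily close to the solution.

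Rule T avoids this lower bound because its spaces need not contain the $V_i$. Its single shared direction cannot be dropped. Consider $\min\{v:u^2-v\le0\}$ near the origin, with blocks $u$ and $v$, and with the gradient replacing the second row. At a point of the parabola, $J^{-1}V_1$ is the tangent direction and $J^{-1}V_2=V_2$. The tangent line meets the feasible set only at that point, and $v$ cannot decrease alone. Without $w$, every such point is fixed.

### 4.2 A problem without a second-order sufficient multiplier

The following example is of the type introduced by Anitescu [2]. For $u=|u|(\cos\phi,\sin\phi)\in\mathbb R^2$, define the quadratic forms

$$q_j(u)=|u|^2\left(\cos\left(2\phi-\tfrac{2\pi j}3\right)-\tfrac14\right),\qquad j=0,1,2.$$

Minimize $v$ subject to $q_j(u)\le v$ for all $j$, with $(u,v)\in[-1,1]^3$.

MFCQ holds at the origin. Since $\max_jq_j(u)\ge|u|^2/4$, (QG) holds there too. Theorem 3.1(ii) and Proposition 3.1(b) give local linear convergence for every partition of the variables into blocks. This remains true, with $\dim W\le3$ for small $\delta$, if any number of further variables $\xi_l\in[-1,1]$ are added with cost $|\xi|^2$.

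On the other hand, the critical cone contains the $u$-plane, and every convex combination of the $q_j$ has negative trace. No multiplier therefore satisfies SOSC.

## 5 Conclusion

First-order separability at the solution does not make BCD-MDF converge, and it becomes unnecessary once the blocks share suitable directions. For $C^2$ data, feasible starts and constraints satisfying an error bound, quadratic growth characterizes the locally uniform linear convergence of Algorithm 1 to a given local minimizer. Under LICQ, tilted blocks need only one additional variable each. Fixed enlargements of the original blocks need $(p-1)m$ additional variables in the worst case.

All these results concern the lower level at a fixed $x_0$. The convergence of the system optimizer, and the numerical cost of the two rules on industrial models, are not addressed here.

## References

[1] J. Abadie and J. Carpentier. Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints. In *Optimization*, Academic Press, 1969.

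[2] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optim.*, 10(4):1116–1135, 2000.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

[4] E. G. Birgin and J. M. Martínez. Block coordinate descent for smooth nonconvex constrained minimization. arXiv:2111.13103, 2021.

[5] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4):1205–1223, 2007.

[6] N. H. Chieu, L. V. Hien, T. T. A. Nghia, and H. A. Tuan. Second order optimality conditions for strong local minimizers via subgradient graphical derivative. arXiv:1903.05746, 2019.

[7] Y. David, F. Gallard, and A. Rondepierre. Locally convergent bi-level MDO architectures based on the block coordinate descent algorithm. Preprint hal-04758286v2, 2024.

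[8] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22(2):384–407, 2012.

[9] M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. *SIAM J. Optim.*, 4(4):815–832, 1994.

[10] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.*, 26(3):127–136, 2000.

[11] D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. arXiv:1912.10627, 2019.

[12] S. M. Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. arXiv:1902.07815, 2019.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[14] M. Pierer von Esch, A. Völz, and K. Graichen. Sensitivity-based distributed programming for non-convex optimization. arXiv:2503.10174, 2025.

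[15] M. Pierer von Esch, A. Völz, and K. Graichen. Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates. arXiv:2509.15938, 2025.

[16] S. M. Robinson. Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13(4):497–513, 1976.

[17] M. V. Solodov. On the convergence of constrained parallel variable distribution algorithms. *SIAM J. Optim.*, 8(1):187–196, 1998.

[18] P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.*, 140:513–535, 2009.

[19] Z. Yuan, G. Yuan, and L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.

[20] G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.
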